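\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\title{Tight Deterministic Query Bounds for Unequal Division\\ Among Any Number of Players}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newcommand{\caseTitle}[1]{\par\smallskip\noindent{\bf #1}\ }
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{define}{Definition}
\newtheorem{corr}{Corollary}
\begin{document}
\maketitle

\section{Introduction}
Alice, Bob and their fellow heirs, $n\ge2$ people in all, have inherited a cake, and person $i$ is owed a positive rational share $w_i$ of it. How many questions must they answer before each holds a piece that she values at her share or more? Let $Q(w)$ be the worst-case number of Robertson--Webb queries that a deterministic protocol needs. Let $D$ be the least common denominator of the shares, and put $H(w)=\sum_i\lg(1/w_i)$. The best general upper bound in the literature is $O(n\lg D)$. We show that
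\begin{enumerate}
\item[(1)] for every $n$ and every such $w$, with absolute constants,
\[Q(w)=\Theta\big(H(w)+\lg\lg D\big);\]
\item[(2)] when each query concerns an initial segment of the cake, $Q(w)\ge H(w)$, and for equal shares the Even--Paz protocol is exactly optimal;
\item[(3)] when only cuts are counted, the protocol behind (1) is within a factor $O(\lg n)$ of optimal for every $w$.
\end{enumerate}
Pieces may be disconnected. The main point of (1) is that $\lg\lg D$ is not multiplied by $n$. The group pays for the arithmetic of its shares only once. For example, if no share is below $n^{-10}$, then shares with $n^n$ digits can be met exactly with $O(n\lg n)$ queries, the same order as equal shares.

For two people and the ratio $(a:b)$ in lowest terms, cutting near-halves takes at most $\lceil\lg(a+b)\rceil$ cuts \cite{rw}. Lohr \cite{lohr} found an infinite family of ratios that need only $1+\lg\lg(a+b)$ cuts. He also proved a lower bound of $\lg(1+\lg(a+b))$ for protocols that hand out a piece after each cut. Brandl and Mackenzie \cite{bm} extended this bound to all protocols, obtaining about $\lg\lg D-\lg n$ for $n$ players, and pointed to the gap between it and the known upper bound.

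That upper bound is due to Cseh and Fleiner \cite{cf}, who matched it for certain vectors with very small entries. For equal shares the answer is $\Theta(n\lg n)$, by Even and Paz \cite{evenpaz} and Edmonds and Pruhs \cite{ep}. Statement (1) contains both of these results and settles every other rational vector. For equal shares, $O(n)$ suffices if only cuts are counted \cite{aimp}, or in expectation if the protocol may be randomized \cite{shah}. We do not treat randomized protocols, and we leave open the factor $\lg n$ in (3).

\section{Definitions}
The cake is $[0,1]$, and player $i$ has a nonatomic probability measure $v_i$ on it. A piece is a finite union of intervals. We ignore finite sets of points. The shares $w_i$ sum to $1$, so $H(w)\ge n\lg n$ by the AM--GM inequality. Except in Corollary~\ref{approx}, they are rational.

\begin{define}
A cut query gives player $i$ a number $\alpha\in[0,1]$, and she names a point $x$ with $v_i([0,x])=\alpha$. An evaluation query gives her a point $x$, and she reports $v_i([0,x])$.
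\end{define}
These are the queries of \cite{ws}. A query that starts at an arbitrary left endpoint can be simulated by two of them, so only our exact constants depend on this convention.

\begin{define}
A $w$-division is a deterministic protocol that, for all measures, ends with a partition into pieces $X_1,\dots,X_n$ satisfying $v_i(X_i)\ge w_i$.
\end{define}

\begin{define}
$Q(w)$ is the least worst-case number of queries in a $w$-division. $C(w)$ is the least worst-case number of cut queries in a $w$-division that evaluates only at points named in earlier cuts.
\end{define}
Our protocols evaluate only at such points. Our lower bounds on $Q$ allow evaluations anywhere.

A player \emph{knows} a piece $T$ if her value of $[0,x]$ has been determined for every endpoint $x$ of $T$. One cut query then splits $T$ into a left and a right part in any prescribed proportion of her value. (If she values $T$ at zero, every split has that proportion.)

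We call one player Bob and write $\lambda$ for his measure. Words such as ``cheap'' and ``cost'' always refer to $\lambda$. A \emph{step} is a cut by another player followed by Bob's evaluation of the new point.

\begin{define}
A task $(i,T,t)$ consists of a player $i$ other than Bob, a piece $T$ known to both, and a rational fraction $t\in(0,1)$. Its budget is $t\lambda(T)$, and its denominator is that of $t$. It is balanced if $\frac18\le t\le\frac14$. A solution is a piece $A\subseteq T$ with $v_i(A)\ge t\,v_i(T)$.
\end{define}

\begin{define}
A reduction of $(i,T,t)$ sets aside a piece $S\subseteq T$ for player $i$ and creates zero or more tasks $(i,T_j,t_j)$ on disjoint parts of $T\setminus S$, where
\[v_i(S)+\sum_jt_jv_i(T_j)\ge t\,v_i(T).\]
Its excess is $\lambda(S)+\sum_jt_j\lambda(T_j)-t\lambda(T)$. If it creates no tasks, it finishes the task.
\end{define}

\section{Examination of $w$-Divisions}
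\subsection{A Motivating Example}
Suppose that Alice is owed $\frac8{17}$ of one cake and Carol is owed $\frac8{17}$ of another. Bob gets the rest. He values each cake at $1$ and cares only about his total.

Alice and Carol each cut their cake into parts worth $\frac8{17},\frac8{17},\frac1{17}$. Say that Bob values Alice's two large parts at $\frac8{17}+d$ on average and Carol's at $\frac8{17}+d'$, with $d\le d'$. Alice takes her cheaper large part and leaves, and Bob overpays by at most $d$. If $d'\le0$, Carol can do the same. Otherwise Carol takes her small part and is still owed $\frac7{16}$ of her two large parts. The cost of the small part plus the budget of this new task is
\[\Big(\frac1{17}-2d'\Big)+\frac7{16}\Big(\frac{16}{17}+2d'\Big)=\frac8{17}-\frac98d'.\]
The saving covers what Bob overpaid to Alice.

So a constant number of cuts turns two tasks into one. We use this fact twice. First, one cut can split a task into two tasks with half as many digits. Merging them again, and repeating, gives a doubly logarithmic protocol. Second, we arrange for the low-order digits of all the shares to become tasks against the same Bob, and merge these before doing any expensive work.

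\subsection{Foundation}
The first lemma is the protocol of Cseh and Fleiner \cite{cf} in the case that we need.

\begin{lemma}\label{simple}
If $n$ nonnegative shares sum to $1$ and are multiples of $2^{-L}$, they can be met with at most $2nL$ cut queries. All boundaries between the pieces are cut points.
\end{lemma}
\begin{proof}
A subproblem at depth $d$ consists of an interval $[x,y]$, a number $u$, and some players with positive demands. The demands are multiples of $2^{-L}$ with sum $2^{-d}$, and each of these players has $v_i([0,x])\le u$ and $v_i([0,y])\ge u+2^{-d}$. We start with $[0,1]$ and $u=0$. A lone player takes the whole interval.

Otherwise, all the players cut at value $u+2^{-d-1}$. Order them by their marks, and split the interval at the mark of the player at whom the accumulated demand first reaches $2^{-d-1}$. Earlier players go left and later players go right. Her own demand is divided so that each side has total $2^{-d-1}$. This gives two subproblems at depth $d+1$.

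The sum over subproblems of (number of players $-\,1$) never increases, so each depth uses at most $2(n-1)$ queries. At depth $L$ every subproblem has one player.
\end{proof}
Lemma~\ref{simple} also applies, at the same cost, when each player's measure is restricted to a piece that she knows and values positively, and is then normalized.

\begin{lemma}\label{balance}
A task with fraction $t\le\frac13$ reduces to one balanced task in $O(\lg(1/t))$ steps, with excess at most $0$. The denominator grows by a factor of at most $7$, and does not grow if $t\le\frac14$.
\end{lemma}
\begin{proof}
Assume that the task is not already balanced.
\caseTitle{Case 1: $t<\frac18$.} The player halves $T$, and we keep the cheaper half with fraction $2t$. Repeat until the task is balanced.
\caseTitle{Case 2: $\frac14<t\le\frac13$.} She cuts $T$ into eight equal parts, and we set aside the cheapest, $S$. On the rest we use the fraction $t'=(8t-1)/7\in[\frac17,\frac5{21}]$. Since $t'+(1-t')/8=t$, this is a reduction, and $t'\lambda(T)+(1-t')\lambda(S)\le t\lambda(T)$.
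\end{proof}

\begin{lemma}\label{merge}
Any two balanced tasks can be reduced in $O(1)$ steps, with total excess at most $0$, so that at most one task remains. That task is balanced, and its denominator is at most twice that of the task it came from.
\end{lemma}
\begin{proof}
Do the following for each of the two tasks $(i,T,t)$. Put $m=\lfloor1/t\rfloor$ and $\rho=1-mt$, so that $4\le m\le8$ and $0\le\rho<t$. The player cuts $T$ into $m$ large parts, each worth $t\,v_i(T)$, and two small parts, each worth $\frac\rho2v_i(T)$. Let $U$ be the union of the large parts, and put
\[d=\lambda(U)/m-t\lambda(T).\]

There are now two options. We can \emph{finish} by setting aside the cheapest large part, with excess at most $d$. Or we can \emph{continue} by setting aside the cheaper small part and creating the task $(i,U,t')$, where
\[t'=\frac{t-\rho/2}{mt}.\]
The excess of continuing is at most
\[\frac{\lambda(T)-\lambda(U)}2+t'\lambda(U)-t\lambda(T)=-\Big(\frac m2-mt'\Big)d.\]
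Since $\frac12<mt'\le1$ and $m\ge4$, this is at most $-d$ whenever $d\ge0$.

Let the two tasks have numbers $d_1\le d_2$. If $d_2<0$, finish both. Otherwise finish the first and continue the second, for a total excess of at most $d_1-d_2\le0$.

If the continued task had $t=a/b$, then $t'=((m+2)a-b)/(2ma)$, and $2ma\le2b$. Also $\frac1{16}<t'\le\frac14$, so Lemma~\ref{balance} restores balance in $O(1)$ steps without raising the denominator.
\end{proof}

\begin{lemma}\label{split}
A balanced task with denominator $b\ge625$ reduces in one step, with excess at most $0$, to two tasks with fractions in $[\frac1{24},\frac13]$ and denominators at most $13\sqrt b$.
\end{lemma}
\begin{proof}
Let $t=a/b$, $B=\lfloor\sqrt b\rfloor$, $c=\lfloor b/B\rfloor-12$ and $e=b-cB$. Then $12\le c\le B$ and $12B\le e<13B$. The player cuts $T$ into $T_1$ and $T_2$ in the proportion $cB:e$. For any integer $y$, the fractions
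\[t_1=\frac yc,\qquad t_2=\frac{a-yB}e\]
give a reduction, because $t_1cB+t_2e=a$. We have $t_1-t=(y-tc)/c$ and $t_2-t=-(y-tc)B/e$. So the excess is
\[(y-tc)\Big(\frac{\lambda(T_1)}c-\frac{B\lambda(T_2)}e\Big).\]
One of $y=\lfloor tc\rfloor$ and $y=\lceil tc\rceil$ makes this at most $0$. For either choice, $t_1$ and $t_2$ are within $\frac1{12}$ of $t$.
\end{proof}

\begin{lemma}\label{star}
Take $k$ tasks with fractions $t_1,\dots,t_k\le\frac13$ and denominators at most $b$. In $O(\sum_j\lg(1/t_j)+\lg\lg b)$ steps we can find solutions $A_1,\dots,A_k$ such that $\sum_j\lambda(A_j)$ is at most the sum of the budgets. The pieces of different tasks may overlap, and then their solutions may overlap too.
\end{lemma}
\begin{proof}
Balance all the tasks by Lemma~\ref{balance}, and apply Lemma~\ref{merge} at most $k-1$ times. At most one task remains, with denominator $b'\le7\cdot2^kb$.

While the remaining task has a denominator $q>2\cdot182^2$, split it by Lemma~\ref{split}, balance both new tasks, and merge them. Such a round takes $O(1)$ steps. If a task survives, its denominator is at most $13\cdot7\cdot2\sqrt q=182\sqrt q$. Thus $q/182^2$ is replaced by at most its square root, and there are at most $\lceil\lg\lg b'\rceil=O(k+\lg\lg b)$ rounds. If a task is left after these rounds, it has a fraction $a/q$ with $q=O(1)$. Finish it by having the player cut $q$ equal parts and setting aside the $a$ cheapest.

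Let $A_j$ be the union of the pieces set aside from task $j$ and its descendants. These pieces are disjoint, so $A_j$ is a solution by the definition of a reduction. The difference between $\sum_j\lambda(A_j)$ and the total initial budget is the sum of all the excesses, which is at most $0$.
\end{proof}

To use Lemma~\ref{star} on a single cake, we need tasks that overlap very little. The next lemma finds an interval that avoids given points. This interval may be overpriced, but then the lemma also finds one that is underpriced by much more.

Fix a player $i$ other than Bob. For an interval $I$ with $v_i(I)>0$, define its \emph{gain} as $g(I)=1-\lambda(I)/v_i(I)$. If she halves $I$, the gains of the two halves average to $g(I)$. To \emph{shrink} an interval is to halve it repeatedly, always keeping the half with larger gain. Shrinking never lowers the gain.

\begin{lemma}\label{clean}
Let $h$ be a positive integer and $\theta=2^{-h}$, and suppose that fewer than $2^h$ points of the cake are marked. In $O(h)$ steps we can find intervals $I,J$ and a number $\delta\in[0,\theta]$ such that $I$ has no mark in its interior and
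\[v_i(I)=v_i(J)=\theta^4,\qquad g(I)\ge-\delta,\qquad g(J)\ge\delta/\theta.\]
\end{lemma}
\begin{proof}
Write $K(\cdot)$ for the number of interior marks. Every interval below comes from the whole cake by at most $4h$ halvings, so we may shrink it to value $\theta^4$ at the end. If we meet an interval with $K=0$ and $g\ge0$, we use it for both $I$ and $J$, with $\delta=0$. Assume that this does not happen.

Halve the cake $h$ times, always keeping the half with fewer marks. This gives $I$ with $K(I)=0$ and $v_i(I)=\theta$. Put $\delta=-g(I)>0$. The whole cake has gain $0$, so the discarded halves $S$ satisfy $\sum_Sv_i(S)g(S)=\delta\theta$. One of them therefore has
\[g(S)\ge\delta\theta\ge\delta\theta^2K(S).\]

If an interval satisfies $g\ge cK$ with $c>0$, then one of its halves satisfies $g\ge2cK$. This is because the two gains add up to $2g$, while the two mark counts add up to at most $K$. Starting at $S$ and halving $3h$ times, we reach $J$ with $g(J)\ge(\delta/\theta)K(J)\ge0$. By our assumption $K(J)\ge1$, so $g(J)\ge\delta/\theta$. Finally, $g(J)\le1$ gives $\delta\le\theta$.
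\end{proof}

For the lower bounds we use a standard observation. The points at which a player's value is determined divide the cake into her \emph{cells}.

\begin{lemma}\label{cells}
When a $w$-division stops, the cells of player $i$ that lie wholly in $X_i$ have total value at least $w_i$.
\end{lemma}
\begin{proof}
Every other cell contains an interval that misses $X_i$. Moving almost all of the cell's value to this interval changes none of her answers.
\end{proof}

\subsection{Bounds on $Q(w)$ and $C(w)$}
\begin{theorem}\label{upper}
For every vector $w$ of $n\ge2$ positive rational shares, there is a $w$-division that uses $O(H(w)+\lg\lg D)$ queries and evaluates only at cut points.
\end{theorem}
\begin{proof}
Let Bob be player $n$, chosen to have the largest share. Let $h$ be the least positive integer with $2^h>16nh$, and put $\theta=2^{-h}$. Then $h=O(\lg n)$, $nh=O(H(w))$ and $\theta<1/(16n)$.

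We separate each share into a round part and a remainder. Put $u=(1-3\theta)\theta^7$, and for $i<n$ define
\[s_i=\theta^7\max\{0,\lfloor w_i/u\rfloor-1\},\qquad r_i=w_i-(1-3\theta)s_i.\]
Then $\min\{w_i,u\}\le r_i\le2\theta^7$, and the denominator of $r_i$ divides $2^{8h}D$. Put $s_n=1-\sum_{i<n}s_i$. This is nonnegative because $w_n\ge1/n>3\theta$.

The protocol has five stages. No cake is handed out before the last.

\caseTitle{Stage 1: the round parts.}
By Lemma~\ref{simple}, find a partition $Y_1,\dots,Y_n$ with $v_i(Y_i)\ge s_i$. Mark its boundaries. There are at most $14nh$ of them.

\caseTitle{Stage 2: a plot for each player.}
For $i=1,\dots,n-1$ in turn, apply Lemma~\ref{clean} to the current marks, obtaining $I_i,J_i,\delta_i$. Each turn adds at most two marks, so there are always fewer than $2^h$. Each $I_i$ lies in a single $Y_k$.

Some players will be called \emph{ordinary}. Each of them gets an interval, her plot, whose endpoints we mark. Hence $I_i$ either misses all earlier ordinary plots or lies inside one of them.
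\begin{itemize}
\item In the first case, $i$ is ordinary. Her plot $P_i$ is $I_i$ shrunk to value $p_i=\theta^5$. It costs at most $(1+\delta_i)p_i\le2\theta^5$.
\item In the second case, $i$ is \emph{crowded}. Then $\lambda(I_i)\le2\theta^5$, although $v_i(I_i)=\theta^4$.
\end{itemize}

After all the turns, apply Lemma~\ref{simple} to the crowded players, if there are any, with each $v_i$ restricted to $I_i$. Give each the share $2\theta$, and add what is left over to one of these shares. The plot $P_i$ of a crowded player is the part of her piece that lies in $I_i$. She and Bob evaluate its endpoints. With $p_i=2\theta^5$, we have $v_i(P_i)\ge p_i\ge\lambda(P_i)$.

This stage takes $O(nh)$ queries. The ordinary plots are pairwise disjoint, and so are the crowded plots. For all $i<n$,
\[v_i(P_i)\ge p_i,\qquad\lambda(P_i)\le(1+\delta_i)p_i.\]

\caseTitle{Stage 3: one player covers all the overpricing.}
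Choose $j<n$ to maximize $r_j\delta_j$. Replace her plot by $P_j=J_j$, and set $p_j=\theta^4$. Now $\lambda(P_j)\le(1-\delta_j/\theta)p_j$. Since $1/\theta>n$,
\begin{equation}\label{budget}
\sum_{i<n}r_i\frac{\lambda(P_i)}{p_i}\le\sum_{i<n}r_i+\sum_{i<n,\ i\ne j}r_i\delta_i-\frac{r_j\delta_j}\theta\le\sum_{i<n}r_i.\tag{A}
\end{equation}
From here on, $j$ counts as neither ordinary nor crowded.

\caseTitle{Stage 4: the remainders.}
Apply Lemma~\ref{star} to the tasks $(i,P_i,t_i)$ for $i<n$, where $t_i=r_i/(\theta p_i)$. We have $r_i\le t_i\le2\theta<\frac13$, so $\lg(1/t_i)\le\lg(1/w_i)+O(h)$. The denominators are at most $2^{8h}D$. This stage therefore takes $O(H(w)+\lg\lg D)$ queries. By \eqref{budget}, the solutions $A_i\subseteq P_i$ satisfy
\begin{equation}\label{solved}
\theta v_i(A_i)\ge r_i,\qquad\theta\sum_{i<n}\lambda(A_i)\le\sum_{i<n}r_i.\tag{B}
\end{equation}

\caseTitle{Stage 5: combining the claims.}
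We settle the overlapping claims on their common refinement, a device also used in \cite{epbalanced,shah}. A point lies in one $Y_k$ and in at most three of the $A_i$: one ordinary, one crowded, and $A_j$. Its \emph{type} consists of $k$ and the set of these $i$. We divide the points of each type with the following shares: $1-3\theta$ for $k$, $\theta$ for each $i$ in the set, and the rest for Bob. A player with two roles gets the sum of the two shares. At most four players take part in each division.

By \eqref{solved}, player $i<n$ receives in total at least
\[(1-3\theta)v_i(Y_i)+\theta v_i(A_i)\ge(1-3\theta)s_i+r_i=w_i.\]
Bob receives at least
\[(1-3\theta)\lambda(Y_n)+3\theta-\theta\sum_{i<n}\lambda(A_i)\ge(1-3\theta)s_n+3\theta-\sum_{i<n}r_i=w_n.\]

It remains to count the queries in this stage. First we count the types, disregarding $A_j$. For a crowded player $i$, the piece $A_i$ lies in one $Y_k$ and meets at most one ordinary plot, so its points have at most two types. Among the other points, those in a given ordinary $A_i$ have a single type. The remaining points have at most $n$ types. Membership in $A_j$ at most doubles the count, so there are at most $6n$ types.

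The cuts made so far divide the cake into $O(H(w)+\lg\lg D)$ intervals, each of a single type. For each interval, its at most four participants evaluate both endpoints. Every type is then a piece known to its participants, and Lemma~\ref{simple} divides it with $O(h)$ queries. (A participant who values the piece at zero passes her share to one who does not. If all value it at zero, anyone may take it.) The total is $O(H(w)+\lg\lg D)$.
\end{proof}

\begin{corr}\label{approx}
For positive real shares $w_i$ and $0<\varepsilon\le\frac12$, a deterministic protocol gives every player value at least $(1-\varepsilon)w_i$ with $O(H(w)+\lg\lg(1/\varepsilon))$ queries.
\end{corr}
\begin{proof}
Let $N=\lceil1/(\varepsilon\min_iw_i)\rceil$. Round all shares but one down to multiples of $1/N$, and give the rest to the last player. This raises $H$ by at most $n$, and $\lg\lg N=O(H(w)+\lg\lg(1/\varepsilon))$. Apply Theorem~\ref{upper}.
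\end{proof}

We turn to lower bounds. As in \cite{ep,cf}, the plan is to show that a player who answers few queries must receive a long piece. Here the extra length is scaled separately for each player, which lets shares of all sizes contribute at once.

\begin{theorem}\label{entropy}
Every $w$-division with a bounded number of queries has a run in which the numbers $q_i$ of queries put to the players satisfy
\[\sum_i\frac{2^{-q_i}}{w_i}\le n.\]
Consequently $Q(w)\ge H(w)$.
\end{theorem}
\begin{proof}
Put $\eta_i=(\min_kw_k)/(2w_i)$. For a cell of player $i$ with length $\ell$ and value $v$, define its \emph{waste} $z$ by
\[\ell=(1-\eta_i)v+\eta_iz.\]
Waste is additive, and the whole cake has waste $1$. We answer so that every cell has positive value and positive waste. Some cells will be declared negligible, and all parts of a negligible cell are negligible. A query whose answer is not already determined splits one cell. Suppose that it is the $s$th query to player $i$.

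\caseTitle{Case 1: a cut.} The query fixes the values of the two parts. Choose their lengths so that each has waste $z/2$.

\caseTitle{Case 2: an evaluation.} The query fixes the lengths of the two parts. If both exceed $\eta_iz/2$, choose their values so that each has waste $z/2$. These values are positive. Otherwise one part has length $\ell'\le\eta_iz/2$. Declare it negligible, and give it a positive value below $\min\{v,\ell',w_i2^{-s}\}$. Its waste then lies strictly between $0$ and $z/2$. The other part has positive value and waste above $z/2$.
\smallskip

At the end, the negligible cells of player $i$ have total value below $w_i$, and each of her other cells has waste at least $2^{-q_i}$. By Lemma~\ref{cells}, $X_i$ contains cells of total value at least $w_i$, so one of these is not negligible. Hence $X_i$ has length at least $(1-\eta_i)w_i+\eta_i2^{-q_i}$.

The lengths sum to $1$, so $\sum_i\eta_i2^{-q_i}\le\sum_i\eta_iw_i$. Dividing by $(\min_kw_k)/2$ gives the stated inequality. By AM--GM, $\prod_i(2^{-q_i}/w_i)\le1$, which says that $\sum_iq_i\ge H(w)$.
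\end{proof}

\begin{corr}
For $n$ equal shares and the queries of Definition 1, $Q(w)=n(L+1)-2^L$, where $L=\lceil\lg n\rceil$.
\end{corr}
\begin{proof}
Theorem~\ref{entropy} gives $\sum_i2^{-q_i}\le1$. Every integer $q$ satisfies $q\ge L+1-2^{L-q}$, and summing over the players gives the lower bound.

For the upper bound, run the Even--Paz protocol \cite{evenpaz} as follows. A group of $k\ge2$ players shares $[x,y]$, where each has $v_i([0,x])\le u$ and $v_i([0,y])\ge u+k/n$. Each cuts at value $u+\lfloor k/2\rfloor/n$. The interval is split at the $\lfloor k/2\rfloor$th mark, and the owners of the first $\lfloor k/2\rfloor$ marks go left. The number of queries is the total leaf depth of a balanced binary tree with $n$ leaves, which is $n(L+1)-2^L$.
\end{proof}

The next bound is not new. It is due to Lohr \cite{lohr} for his restricted protocols and to Brandl and Mackenzie \cite{bm} in general. We include a proof for our model.

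\begin{theorem}\label{loglog}
If some $w_i$ has denominator $b$ in lowest terms, then $Q(w)$ and $C(w)$ are at least $\lg(1+\lg b)$. In particular, both are at least $\lg\lg D-\lg n$.
\end{theorem}
\begin{proof}
Let all the other players measure by length. Record what is known about player $i$ as pairs $(x_j,y_j)$ with $y_j=v_i([0,x_j])$, strictly increasing in both coordinates. Call the record \emph{$M$-safe} if there are no integers $c_j,q$ with $|c_j|\le M$, $1\le q\le M$ and
\[\sum_jc_jx_j\le qw_i\le\sum_jc_jy_j.\]
The initial record $(0,0),(1,1)$ is $M$-safe for all $M<b$. We claim that from a $2M^2$-safe record, any query can be answered so as to leave an $M$-safe record.

Consider an evaluation at $x\in(x_l,x_{l+1})$. We must choose $y\in(y_l,y_{l+1})$. For all integers with $|c_j|,|e|\le M$ and $1\le q\le M$, we need
\[\sum_jc_jx_j+ex\le qw_i\quad\Longrightarrow\quad\sum_jc_jy_j+ey<qw_i.\]
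For $e=0$ this already holds. Every other choice whose premise is true gives a strict bound on $y$: an upper bound if $e>0$, and a lower bound if $e<0$.

An upper bound exceeds $y_l$, as we see by replacing $x$ with $x_l$ in its premise and using safety. Likewise a lower bound is below $y_{l+1}$. Now take an upper bound with coefficient $e>0$ and a lower bound with coefficient $e'<0$. Multiply their premises by $|e'|$ and $e$ respectively, and add. This eliminates $x$ and leaves coefficients of size at most $2M^2$. Safety then says exactly that the lower bound is below the upper bound. There are finitely many bounds, so a suitable $y$ exists. For a cut query, exchange the roles of $x$ and $y$ and reverse the inequalities in the implication. This proves the claim.

The recursion $M_0=1$, $M_{k+1}=2M_k^2$ gives $M_k=2^{2^k-1}$. So if $b>M_k$, the record is still $1$-safe after $k$ new points. A union of cells corresponds to coefficients in $\{-1,0,1\}$. Hence no union of cells has length at most $w_i$ and value at least $w_i$. But the other players need total length $1-w_i$, so by Lemma~\ref{cells} the protocol cannot have stopped.

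Each query adds at most one point to the record. In the model for $C(w)$, the same is true of each cut together with all its evaluations. This proves the first statement. The second follows because some share has denominator at least $D^{1/n}$.
\end{proof}

\begin{corr}
For all $n\ge2$ and all positive rational shares $w$, we have $Q(w)=\Theta(H(w)+\lg\lg D)$, with absolute constants.
\end{corr}
\begin{proof}
The upper bound is Theorem~\ref{upper}. By Theorems~\ref{entropy} and~\ref{loglog}, and because $\lg n\le H(w)\le Q(w)$, we have $H(w)+\lg\lg D\le3Q(w)$.
\end{proof}

Finally we return to cuts. For a nonempty set $S$ of players, let $w(S)=\sum_{i\in S}w_i$, and put $\Lambda(w)=\max_S|S|\lg(1/w(S))$.

\begin{theorem}
For all $n\ge2$ and all positive rational shares $w$,
\[C(w)=\Omega\big(n+\Lambda(w)+\lg\lg D\big).\]
The protocol of Theorem~\ref{upper} makes $O\big((n+\Lambda(w))\lg n+\lg\lg D\big)$ cuts.
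\end{theorem}
\begin{proof}
Order the shares increasingly. The first $k$ have sum at most $kw_k$, so $\lg(1/w_k)\le\lg k+\Lambda(w)/k$. Summing gives $H(w)=O((n+\Lambda(w))\lg n)$, which proves the upper bound.

Every player needs a whole cell, so $C(w)\ge n-1$. In view of Theorem~\ref{loglog}, it remains to show that $C(w)\ge k\lg(1/w(S))$ for each set $S$ of $k$ players. Let the players outside $S$ measure by length. Split the cake into $k$ zones of equal length, one for each member of $S$, and announce that she values only her own zone.

When a member of $S$ must cut inside a cell, she names its midpoint. When an outside player's cut lands in a cell of her zone, she puts the cell's whole value on the longer part. If $q_i$ cuts land inside her zone, each of her cells of positive value has length at least $2^{-q_i}/k$. She must receive such a cell, and the members of $S$ receive total length at most $w(S)$. Therefore $\frac1k\sum_{i\in S}2^{-q_i}\le w(S)$, and AM--GM gives $\sum_{i\in S}q_i\ge k\lg(1/w(S))$.
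\end{proof}

\begin{corr}
For each fixed $n$ and all positive rational shares $w$, we have $C(w)=\Theta(\lg(1/\min_iw_i)+\lg\lg D)$, with constants depending only on $n$.
\end{corr}

\begin{thebibliography}{10}
\bibitem{aimp} S. Arndt, S. Im, B. Moseley and K. Pruhs. No, cake cutting really is a piece of cake. arXiv:2606.07238.
\bibitem{bm} F. Brandl and A. Mackenzie. Dividing a cake for the irrationally entitled. arXiv:2508.09004.
\bibitem{cf} \'A. Cseh and T. Fleiner. The complexity of cake cutting with unequal shares. \emph{ACM Transactions on Algorithms} 16, 2020. arXiv:1709.03152.
\bibitem{epbalanced} J. Edmonds and K. Pruhs. Balanced allocations of cake. In \emph{Proceedings of FOCS}, 2006.
\bibitem{ep} J. Edmonds and K. Pruhs. Cake cutting really is not a piece of cake. \emph{ACM Transactions on Algorithms} 7, 2011.
\bibitem{evenpaz} S. Even and A. Paz. A note on cake cutting. \emph{Discrete Applied Mathematics} 7, 1984.
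\bibitem{lohr} A. Lohr. Tight lower bounds for unequal division. arXiv preprint, June 2012.
\bibitem{rw} J. Robertson and W. Webb. \emph{Cake-Cutting Algorithms: Be Fair If You Can}. A K Peters, 1998.
\bibitem{shah} N. Shah. Proportional cake cutting in linear expected queries. arXiv:2612.40953.
\bibitem{ws} G. J. Woeginger and J. Sgall. On the complexity of cake cutting. \emph{Discrete Optimization} 4, 2007.
\end{thebibliography}
\end{document}
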